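# The Finite-Time Turnpike Property in Machine Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gugat has shown that the training problem for a neural ordinary differential equation with a quadratic control cost and a non-smooth tracking term has the finite-time turnpike property: if the tracking term has a large weight, every optimal trajectory is at the desired state from a prescribed time $t_0$ on. We prove this theorem by a single comparison. A trajectory that misses the target by $\delta$ is run slightly faster, and the time saved is used to reach the target along a straight line. No linearization and no controllability theorem is needed. The proof gives an explicit threshold for the weight and applies to every Lipschitz activation function other than zero.

**Keywords:** neural ODE; finite-time turnpike property; non-smooth tracking term; exact penalty; time rescaling

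## 1. Introduction

The subject of this paper is the neural ODE

$$
\mathbf S\quad\begin{cases}x(0)=x_0\in\mathbb R^d,\\ x'(t)=W(t)\,\sigma\big(A(t)^\top x(t)+b(t)\big),\end{cases}
$$

a model of a residual network in continuous time. The control $u=(W,A,b)$ consists of the matrices $W(t),A(t)\in\mathbb R^{d\times p}$, with columns $w_i(t)$ and $a_i(t)$, and the bias $b(t)\in\mathbb R^p$.

The activation function $\sigma:\mathbb R\to\mathbb R$ is Lipschitz continuous and is applied to each component. We fix a number $c$ with $\sigma(c)\neq0$. This excludes only $\sigma\equiv0$, for which the state cannot move and the controllability presupposed in [1] fails.

We write $\|\cdot\|$ for the Euclidean and the Frobenius norm, and $\|u\|^2=\|W\|^2+\|A\|^2+\|b\|^2$. For $z\in\mathbb R^d$ let $|z|=\sum_i|z_i|$, so that $\|z\|\le|z|$. Let $X(T)$ be the space of square integrable controls on $(0,T)$. For $u\in X(T)$, the right-hand side of $\mathbf S$ is integrable in $t$ and has an integrable Lipschitz constant with respect to $x$. Hence $u$ generates a unique absolutely continuous state $x$. Controls are extended by zero, so that $X(T)\subset X(T')$ for $T<T'$.

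Let a desired state $x_T\in\mathbb R^d$ and a time $t_0>0$ be given. Both are kept fixed when the horizon $T>t_0$ varies. The tracking term and the control cost on an interval $(t_1,t_2)$ are

$$
Q(u)=\int_{t_0}^T|x(t)-x_T|+|x'(t)|\,dt,\qquad C_{(t_1,t_2)}(u)=\frac12\int_{t_1}^{t_2}\|u(t)\|^2\,dt .
$$

For a weight $\gamma>0$, the training problem is

$$
\mathbf P(T,\gamma):\quad\min_{u\in X(T)}J(u),\qquad J(u)=\gamma\,Q(u)+C_{(0,T)}(u).
$$

Our aim is a short proof of the main result of Gugat [1, Theorem 1]. It states that for large $\gamma$ every optimal state equals $x_T$ on $[t_0,T]$, that the optimal parameters vanish there, and that they are not affected by a further increase of $\gamma$ or $T$.

The only earlier proof that we know is the one in [1]. It passes to an auxiliary problem and obtains a contradiction from a descent direction, as was done for linear systems in [2, Theorem 2]. It relies on the exact controllability of $\mathbf S$, quoted from [3], and on that of the linearized system, both with cost estimates. The second property is delicate, since it depends on the control at which one linearizes. For example, it fails for $\sigma=\tanh$ at $u=0$. The proof below has none of these steps. From [1] it keeps only the elementary estimate of $|x(t_0)-x_T|$ by $Q(u)$, which we derive again.

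The general ideas behind our proof are known. A linear bound on the gain from violating a constraint is called calmness, a notion due to Clarke and Rockafellar, and it is equivalent to exact penalization [4]. For exact penalization of terminal constraints, see [5]. Changes of time and comparison with straight segments are classical tools in the calculus of variations; see [6,7] for related Lipschitz estimates of value functions. Time rescaling was used for neural ODEs and driftless systems by Esteve-Yagüe, Geshkovski, Pighin and Zuazua [8,9] and by Esteve-Yagüe and Geshkovski [10], who obtain decay and sparsity results without linearization. A survey is given in [11]. Our contribution is the observation that one rescaling yields a calmness inequality for $\mathbf S$ that holds for all controls, and that this gives the whole theorem. No result from these references is used in the proofs.

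## 2. The Finite-Time Turnpike Property

One neuron suffices to move the state along a straight line. For $z\in\mathbb R^d$, let $v(z)$ be the constant control with $w_1=z/\sigma(c)$, $b_1=c$ and all other entries zero. Wherever this control acts, we have

$$
x'(t)=z,\qquad \|v(z)\|^2=c^2+\frac{\|z\|^2}{\sigma(c)^2}.\tag{1}
$$

Define the set of exact controls and the infimum of their costs,

$$
E=\{u\in X(t_0):x(t_0)=x_T\},\qquad V=\inf_{u\in E}C_{(0,t_0)}(u).
$$

Neither depends on $T$ or $\gamma$. The control $v\big((x_T-x_0)/t_0\big)$ on $(0,t_0)$ belongs to $E$, so $V$ is finite. Put

$$
\kappa=\frac12\Big(c^2+\frac1{\sigma(c)^2}\Big),\qquad L=\kappa+\frac V{t_0},\qquad \gamma_0=L\,\max\Big\{1,\frac1{T-t_0}\Big\}.
$$

**Theorem 1.** *Let $\gamma>\gamma_0$. Then every solution $(W,A,b)$ of $\mathbf P(T,\gamma)$ generates a state with*

$$
x(t)=x_T\quad\text{for all }t\in[t_0,T],
$$

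*and $W$, $A$ and $b$ vanish almost everywhere on $(t_0,T)$. The solutions are exactly the controls $u\in E$ with $C_{(0,t_0)}(u)=V$. In particular, the set of solutions stays the same if $\gamma$ or $T$ is increased.*

The proof rests on the following lemma, which bounds the cost that can be saved by missing the target.

**Lemma 1.** *For every $u\in X(T)$ with state $x$ we have*

$$
V\le C_{(0,t_0)}(u)+L\,|x(t_0)-x_T|.\tag{2}
$$

**Proof of Lemma 1.** Let $\delta=|x(t_0)-x_T|$. If $\delta=0$, the restriction of $u$ to $(0,t_0)$ lies in $E$. If $\delta\ge t_0$, then $L\delta\ge V$. In both cases (2) holds.

Otherwise let $\lambda=1-\delta/t_0\in(0,1)$ and define

$$
\tilde u(t)=\begin{cases}\big(\lambda^{-1}W(t/\lambda),\,A(t/\lambda),\,b(t/\lambda)\big),&0<t<\lambda t_0,\\[2pt] v\big((x_T-x(t_0))/\delta\big),&\lambda t_0<t<t_0.\end{cases}
$$

On the first interval, $\tilde u$ generates the state $x(t/\lambda)$, which ends at $x(t_0)$. The second interval has length $\delta$, so by (1) the state moves on to $x_T$ at a cost of at most $\kappa\delta$. Thus $\tilde u\in E$, and the substitution $\tau=t/\lambda$ gives

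$$
V\le\frac12\int_0^{t_0}\lambda^{-1}\|W\|^2+\lambda\|A\|^2+\lambda\|b\|^2\,d\tau+\kappa\delta\;\le\;\frac{C_{(0,t_0)}(u)+\kappa\delta}{\lambda}.
$$

Multiplication by $\lambda$ yields $V-V\delta/t_0\le C_{(0,t_0)}(u)+\kappa\delta$, which is (2). □

**Proof of Theorem 1.** Let $u\in X(T)$. For all $t\in[t_0,T]$ we have

$$
|x(t_0)-x_T|\le|x(t)-x_T|+\int_{t_0}^T|x'(\tau)|\,d\tau .
$$

Averaging over $t$ gives $L\,|x(t_0)-x_T|\le\gamma_0\,Q(u)$. With (2) we obtain

$$
J(u)\ge V+(\gamma-\gamma_0)\,Q(u)+C_{(t_0,T)}(u).\tag{3}
$$

For $u\in E$, the control is zero and the state rests at $x_T$ after $t_0$, so $J(u)=C_{(0,t_0)}(u)$. Together with (3), this shows that $\inf J=V$.

If $u$ is optimal, (3) therefore forces $Q(u)=0$ and $C_{(t_0,T)}(u)=0$. Hence the continuous state equals $x_T$ on $[t_0,T]$, the control vanishes almost everywhere on $(t_0,T)$, and $u$ is an element of $E$ with cost $V$. Conversely, each element of $E$ with cost $V$ satisfies $J(u)=V$ and is optimal.

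This description of the solutions involves neither $\gamma$ nor $T$. Since $\gamma_0$ is non-increasing in $T$, the condition $\gamma>\gamma_0$ persists when $\gamma$ or $T$ is increased. This proves the last assertion. □

## 3. The Finite-Time Turnpike Property for Fixed $A$

This section is not needed for Theorem 1. The second part of [1, Theorem 2] states the turnpike property also for the problem $\mathbf P(T,\gamma,A)$, in which $A$ is prescribed and $J$ is minimized over $W$ and $b$ only. A change of time would alter $A$. To cover this variant too, we shift the trajectory instead and compensate for the shift in the bias.

**Theorem 2.** *Let $A$ be square integrable with $A(t)=0$ for $t\ge t_0$. Let $E_A$ be the set of controls in $E$ with this $A$, and let $V_A$ be the infimum of $C_{(0,t_0)}$ over $E_A$. For all sufficiently large $\gamma$, the conclusions of Theorem 1 hold for $\mathbf P(T,\gamma,A)$, with $E_A$ and $V_A$ in place of $E$ and $V$.*

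**Proof of Theorem 2.** The straight line $\ell(t)=x_0+t(x_T-x_0)/t_0$ is generated on $(0,t_0)$ by $w_1=\ell'/\sigma(c)$ and $b_1=c-a_1^\top\ell$, with the other entries of $W$ and $b$ equal to zero. Hence $V_A<\infty$. It suffices to find a constant $L_A\ge0$, independent of $T$ and $\gamma$, such that

$$
V_A\le C_{(0,t_0)}(u)+L_A\,\delta,\qquad\delta=|x(t_0)-x_T|,\tag{4}
$$

for all $u=(W,A,b)\in X(T)$. The proof of Theorem 1 then applies with (4) in place of (2).

If $x_0=x_T$, then $(0,A,0)\in E_A$, and (4) holds with $L_A=0$. Otherwise let $D=\|x_T-x_0\|$, $K=1+2/D$ and $L_A=2KV_A$. For $\delta\ge D/2$ we have $L_A\delta\ge V_A$, so we may assume that $\delta<D/2$.

Write $\|\cdot\|_2$ for the norm of $L^2(0,t_0)$, and put $e=x_T-x(t_0)$ and $s=\sigma(A^\top x+b)$. Since $x'=Ws$, the Cauchy–Schwarz inequality gives

$$
D/2\le\|x(t_0)-x_0\|\le\|W\|_2\,\|s\|_2.\tag{5}
$$

In particular $\|s\|_2>0$. On $[0,t_0]$ define

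$$
\theta(t)=\frac{1}{\|s\|_2^2}\int_0^t\|s\|^2\,d\tau,\qquad y=x+\theta e,\qquad \tilde W=W+\frac{e\,s^\top}{\|s\|_2^2},\qquad \tilde b=b-\theta A^\top e .
$$

Then $A^\top y+\tilde b=A^\top x+b$ and $y'=\tilde Ws$, with $y(0)=x_0$ and $y(t_0)=x_T$. Thus $\tilde u=(\tilde W,A,\tilde b)$ generates $y$ and belongs to $E_A$. From (5) and $0\le\theta\le1$ we get

$$
\|\tilde u-u\|_2\le\frac{\delta}{\|s\|_2}+\delta\,\|A\|_2\le K\delta\,\|u\|_2 .
$$

Hence $V_A\le(1+K\delta)^2\,C_{(0,t_0)}(u)$. Since $(1+K\delta)^{-2}\ge1-2K\delta$, inequality (4) follows. □

## 4. Discussion

The proof of Theorem 1 uses two features of $\mathbf S$: scaling $W$ changes the speed of a trajectory, and one neuron can move the state in any direction. It uses no derivative of $\sigma$. It therefore covers the ReLU function as well as the differentiable activation functions admitted in [1]. Since all controls in $E$ satisfy $x(T)=x_T$, the theorem and its proof are unchanged if this terminal condition is added to $\mathbf P(T,\gamma)$.

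A sufficient weight can be computed from the data. Bounding $V$ by the cost of the straight line from $x_0$ to $x_T$, we find that Theorem 1 applies whenever

$$
\gamma>\left(c^2+\frac{1+\|x_T-x_0\|^2/t_0^2}{2\,\sigma(c)^2}\right)\max\Big\{1,\frac1{T-t_0}\Big\}.
$$

Like [1, Theorem 1], our theorems describe the optimal controls without asserting that they exist. Inequality (3), however, holds for all controls. If $\gamma>\gamma_0$ and $J(u)\le\inf J+\varepsilon$, it gives

$$
Q(u)\le\frac{\varepsilon}{\gamma-\gamma_0},\qquad C_{(t_0,T)}(u)\le\varepsilon .
$$

So nearly optimal parameters have the turnpike property up to these errors, whether or not the infimum is attained. The case $t_0=0$, which is left open in [1], is not covered by our argument.
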